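# Smoothed Complexity of EM: Strict Local Maxima in Polynomial Time via Drifting Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation maximization (EM) has two kinds of general guarantees. From any start, the Kullback-Leibler (KL) divergence between successive iterates becomes small at rate $1/T$. Near a local maximum whose ratio of missing information is below one, convergence is linear. Neither result bounds the time needed to reach the linear regime. We give such a bound in the setting of smoothed analysis, where the problem carries a small random perturbation. If EM is run while the perturbation follows a random walk that ends at its true value, then after polynomially many iterations it converges linearly, with an inverse-polynomial gap, to a strict local maximum of the given problem. For mixtures of $k$ Gaussians with learned weights, means and covariances, a slightly randomized conjugate prior suffices. Accuracy $\epsilon$ then takes $\mathrm{poly}(n,k,p)\log(1/\epsilon)$ iterations on arbitrary data of size $n$ in dimension $p$, with no separation or conditioning assumption. The result also applies to gradient descent on smooth non-convex functions. The random walk cannot be dropped: we construct a model on which plain EM cancels its own perturbation and takes exponential time.

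## 1 INTRODUCTION

The EM algorithm of Dempster et al. (1977) is commonly described as a method that finds a local maximum of the likelihood. Its non-asymptotic theory supports a weaker claim. For exponential families, Kunstner et al. (2021) identified EM with mirror descent and proved that one of the first $T$ steps has size $O(1/T)$ in KL divergence. They also obtained a linear rate inside a region where the ratio of missing information is bounded away from one. Whether such a region is reached, and when, is not addressed. Statistical analyses assume a good initialization (Balakrishnan et al., 2017) or treat particular Gaussian mixtures (Daskalakis et al., 2017; arXiv:2612.34252).

A small step does not mean that a local maximum is near, since EM may be crossing a plateau. Methods that escape saddle points (Ge et al., 2015; Jin et al., 2017) have the same limitation. They return a point with a small gradient and a nearly semidefinite Hessian, and a plateau passes both tests. In the worst case, closely related problems are intractable. Finding stationary points to high precision is CLS-complete (Fearnley et al., 2023), and approximating a local minimizer of a quadratic program is NP-hard (Ahmadi and Zhang, 2022).

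Smoothed analysis (Spielman and Teng, 2004) asks whether such difficulties survive a small random perturbation of the input. For $k$-means they do not: its running time is exponential in the worst case (Vattani, 2011) and polynomial after perturbation (Arthur et al., 2011). We know of no analog for EM, or for smooth non-convex minimization in high dimension. Generic linear perturbations remove degenerate critical points (Drusvyatskiy et al., 2016), but quantitative forms of Sard's theorem lose a factor exponential in the dimension (Yomdin, 1983). Isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006) give polynomial bounds, but for the global optimum. The point reached by a local method depends on the perturbation, and may be one of the rare points where the perturbed objective is still flat.

We show that this does happen to EM, and that a small change prevents it. Starting from the given perturbation, we simulate a slow random walk, and we run one EM iteration per step of the reversed walk. Once the walk is back at the given problem, we continue with ordinary EM. Informally, in dimension $d$ and with noise level $\sigma$,

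| Method | Goal | Iterations |
|---|---|---|
| EM (Kunstner et al., 2021) | a step of size $\epsilon$ | $O(1/\epsilon)$ |
| EM, perturbed problem | get close to its limit | can be $2^{\Omega(d)}$ |
| Drifting EM, perturbed problem | get $\epsilon$-close to a strict local maximum | $\mathrm{poly}(d,1/\sigma)\log(1/\epsilon)$ |

The main observation is that the global bound of Kunstner et al. can be used to establish the hypothesis of their local bound. A random move of size $h$ changes the objective by only $O(h^2)$ in expectation, so on average the EM steps have KL divergence $O(h^2)$. On the other hand, if the missing information is within $1/m$ of one, then EM accumulates the last $m$ moves and its steps have KL divergence of order $mh^2$. The missing information must therefore stay away from one at most times. Since the walk is stationary, the given problem looks like the problem seen at a typical time.

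Perturbing the objective during local search is an old heuristic (Charon and Hudry, 1993), which Elidan et al. (2002) applied to EM. Devroye et al. (2013) used random-walk perturbations to stabilize an exact minimizer in online learning. Following noise along one eigenvector is borrowed from the analysis of saddle points cited above. There it excludes negative curvature, while here it also excludes zero and small positive curvature.

Our contributions are the following.

- We prove that drifting EM finds a strict local maximum in smoothed polynomial time, with logarithmic dependence on the accuracy (Theorem 1).
- We apply this to Gaussian mixtures with arbitrary data and a random prior, to the symmetric two-component mixture with perturbed data, and to gradient descent (Corollaries 1–3).
- We prove that plain EM has exponential smoothed complexity under the same assumptions (Theorem 2).

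## 2 EXPECTATION-MAXIMIZATION AND PERTURBED PROBLEMS

From here on we minimize. Let the complete-data distribution be a regular, minimal exponential family,
$$p(x,z\mid\theta)\propto\exp(\langle S(x,z),\theta\rangle-A(\theta)),\qquad \theta\in\mathbb R^d .$$
Given observations $x_1,\dots,x_n$ and a conjugate prior $\exp(\langle \bar S,\theta\rangle-n_0A(\theta))$ with $n_0\ge0$, the normalized objective is $\mathcal L=A-B$, where
$$B(\theta)=\frac1{n+n_0}\Big(\langle\bar S,\theta\rangle+\sum_{i=1}^n\log\int e^{\langle S(x_i,z),\theta\rangle}\,dz\Big)$$
and the integral is against the base measure. Both $A$ and $B$ are convex. The mean parameters are $\mu=\nabla A(\theta)$, with inverse $\theta=\nabla A^*(\mu)$, and an EM step sets $\mu'=\nabla B(\theta)$. The divergence between complete-data distributions is
$$\mathrm{KL}(\theta'\|\theta)=A(\theta)-A(\theta')-\langle\mu',\theta-\theta'\rangle=A^*(\mu')-A^*(\mu)-\langle\theta,\mu'-\mu\rangle .$$

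We use two facts from Kunstner et al. (2021). First, $B(\theta')\ge B(\theta)+\langle\mu',\theta'-\theta\rangle$ by convexity, so an EM step satisfies
$$\mathcal L(\theta')\le\mathcal L(\theta)-\mathrm{KL}(\theta'\|\theta).\tag{1}$$
Second, the missing information $M(\theta)=\nabla^2A(\theta)^{-1}\nabla^2B(\theta)$ has real, non-negative eigenvalues, and $\lambda_{\max}(M)\le r$ is equivalent to $\nabla^2\mathcal L\succeq(1-r)\nabla^2A$. A fixed point of EM with $\lambda_{\max}(M)<1$ is thus a strict local minimum.

### 2.1 Perturbations

The problem to be solved is $\mathcal L_\xi=A-B_\xi$, where $\xi$ is uniform on the cube $\Xi=[-\sigma,\sigma]^N$ and $\sigma\le1$. Two cases are of interest.

- **Random prior.** The statistics $\bar S$ are replaced by $\bar S+\xi$. The data are arbitrary.
- **Perturbed data.** Each $x_i$ is replaced by $x_i+\xi_i$.

The algorithm knows $\xi$ and the unperturbed problem. Its starting point $\mu_0$ may depend on the latter but not on $\xi$. We write the objective and the EM map in mean parameters,
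$$\ell(\mu,\xi)=\mathcal L_\xi(\nabla A^*(\mu)),\qquad\Phi(\mu,\xi)=\nabla B_\xi(\nabla A^*(\mu)).$$
By the chain rule, the Jacobian $\partial_\mu\Phi$ equals $M^\top$.

## 3 EM WITH A DRIFTING PERTURBATION

Let $\mathrm{fold}:\mathbb R^N\to\Xi$ reflect each coordinate at $\pm\sigma$ until it lies in $[-\sigma,\sigma]$. This map is 1-Lipschitz and fixes $\Xi$.

> **Drifting EM** with horizon $T$ and increment size $h=\sigma/\sqrt T$.
> 1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and set $\xi_t=\xi$ for all $t\ge\tau$.
> 2. For $t=\tau-1,\dots,0$, set $\xi_t=\mathrm{fold}(\xi_{t+1}+hg)$ with a fresh $g\sim\mathcal N(0,I)$.
> 3. For $t=0,1,2,\dots$, take the EM step $\mu_{t+1}=\Phi(\mu_t,\xi_t)$.

Every iteration is an ordinary E-step and M-step. From time $\tau$ on, the algorithm is plain EM on the given problem.

We analyze an equivalent *forward process*. Draw $\xi_0$ uniformly from $\Xi$, let $g_0,g_1,\dots$ be independent standard Gaussians, and for all $t\ge0$ set
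$$\xi_{t+1}=\mathrm{fold}(\xi_t+hg_t)=\xi_t+hg_t+\kappa_t,\qquad\mu_{t+1}=\Phi(\mu_t,\xi_t).\tag{2}$$
This defines the reflection term $\kappa_t$. The time $\tau$ is drawn independently.

**Lemma 1.** *The tuple $(\tau,\xi_0,\dots,\xi_\tau)$ has the same law in the algorithm and in the forward process. In the latter, $\|\xi_{t+1}-\xi_t\|\le h\|g_t\|$ and $\mathbb E\|\kappa_t\|\le Nh^2/(2\sigma)$.*

*Proof.* With $\varphi$ the density of $\mathcal N(0,h^2)$, each coordinate moves from $a$ to $b$ with density
$$\sum_{j\in\mathbb Z}\big[\varphi(b-a+4\sigma j)+\varphi(2\sigma-a-b+4\sigma j)\big].$$
This is symmetric in $a$ and $b$. The walk is therefore reversible for the uniform law, which gives the first claim. The bound on the increment holds because fold is 1-Lipschitz. For the same reason, each coordinate of $\kappa_t$ is at most twice the distance from $a+hg$ to $[-\sigma,\sigma]$ in absolute value. For uniform $a$ and fixed $g$, this distance has mean at most $h^2g^2/(4\sigma)$. Summing over coordinates finishes the proof. ∎

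## 4 ASSUMPTIONS

We collect all bounds in one constant $K\ge N$ and do not optimize exponents. Norms are Euclidean. Let $\mathcal C$ be a compact convex subset of the open set of mean parameters, with $\mu_0\in\mathcal C$.

**A1** $\Phi$ maps $\mathcal C\times\Xi$ into $\mathcal C$, and $K^{-1}I\preceq\nabla^2A^*\preceq KI$ on $\mathcal C$.

**A2** On $\mathcal C\times\Xi$, we have $\max\ell-\min\ell\le K$ and $\|\nabla_\xi\ell\|\le K$. The gradient $\nabla_\xi\ell$ and the full Jacobian of $\Phi$ are $K$-Lipschitz.

**A3** $\|\partial_\xi\Phi(\mu,\xi)^\top u\|\ge\|u\|/K$ for all $u\in\mathbb R^d$.

A3 says that the perturbation can move the EM update in every direction. It is automatic for a random prior, where $\partial_\xi\Phi=I/(n+n_0)$.

Kunstner et al. (2021) point out that global smoothness constants are infinite for Gaussian mixtures. A1 and A2 only concern a set that contains the outputs of the M-step. Because EM is invariant to reparametrization, we may also choose the coordinates in which they are checked. For Gaussian mixtures this gives a value of $K$ that depends only on the size of the problem.

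## 5 CONVERGENCE TO STRICT LOCAL MINIMA

**Theorem 1.** *Assume A1–A3, let $\delta\in(0,1)$, and run drifting EM with*
$$m=\Big\lceil\frac{4000\,K^5}{\sigma^2\delta}\Big\rceil,\qquad T=m^6 .$$
*With probability at least $1-\delta$ over $\xi$ and the algorithm, the iterates converge to a strict local minimum $\theta^*$ of $\mathcal L_\xi$, and*
$$\mathrm{KL}(\theta_t\|\theta^*)\le e^{-(t-T)/m}\quad\text{for all }t\ge T,$$
$$\lambda_{\max}(M(\theta^*))\le1-\frac1{2m},\qquad\mathcal L_\xi(\theta^*)\le\mathcal L_\xi(\theta_0)+\frac{16K^2\sigma}{\delta}.$$
*A3 is needed only at points where $\ell(\mu,\xi)\le\ell(\mu_0,\xi)+16K^2\sigma/\delta$.*

Accuracy $\epsilon$ thus takes $m^6+m\log(1/\epsilon)$ iterations. The noise level does not depend on $\epsilon$, and $\theta^*$ is an exact local minimum of the problem that was given.

The proof has three steps. The first two concern the forward process (2). We write $v_t=\mu_{t+1}-\mu_t$ and let $\mathcal F_t$ be generated by $\xi_0,g_0,\dots,g_{t-1}$. Note that $\xi_t$, $\mu_{t+1}$ and $v_t$ are $\mathcal F_t$-measurable, while $g_t$ is independent of $\mathcal F_t$.

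### 5.1 The KL Bound Survives the Drift

**Proposition 1.** *Under A1–A2, for every $0\le j\le T$,*
$$\mathbb E\,\mathrm{KL}(\theta_{\tau+j+1}\|\theta_{\tau+j})\le\frac{3K^2}T,\qquad\mathbb E\|v_{\tau+j}\|^2\le\frac{6K^3}T .\tag{3}$$
*Moreover, $\mathbb E\,[\ell(\mu_\tau,\xi_\tau)-\ell(\mu_0,\xi_\tau)]_+\le4K^2\sigma$.*

*Proof.* Let $\ell_t=\ell(\mu_t,\xi_t)$ and $a_t=\nabla_\xi\ell(\mu_{t+1},\xi_t)$. Apply (1) to the move from $\mu_t$ to $\mu_{t+1}$, and then a Taylor bound to the move from $\xi_t$ to $\xi_{t+1}$. This gives
$$\ell_{t+1}-\ell_t\le-\mathrm{KL}(\theta_{t+1}\|\theta_t)+h\langle a_t,g_t\rangle+r_t,\qquad r_t=K\|\kappa_t\|+\tfrac K2h^2\|g_t\|^2.\tag{4}$$
Since $a_t$ is $\mathcal F_t$-measurable, the terms $h\langle a_t,g_t\rangle$ are martingale differences. By Lemma 1, $\mathbb E r_t\le KNh^2/\sigma=KN\sigma/T$. Summing (4) yields
$$\sum_{t=0}^{2T-1}\mathbb E\,\mathrm{KL}(\theta_{t+1}\|\theta_t)\le K+2KN\sigma\le3K^2 .$$
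The index $\tau+j$ is uniform on $T$ of these times, which gives the first bound in (3). The second follows because $\mathrm{KL}(\theta_{t+1}\|\theta_t)\ge\|v_t\|^2/(2K)$ by A1.

Next, sum (4) over $t<\tau$ and drop the KL terms. The martingale part has second moment at most $Th^2K^2=K^2\sigma^2$, so $\mathbb E[\ell_\tau-\ell_0]_+\le K\sigma+KN\sigma$. Adding $|\ell_0-\ell(\mu_0,\xi_\tau)|\le2K\sqrt N\sigma$ proves the last claim. ∎

### 5.2 Small Steps Bound the Missing Information

Let $E_t$ be the event that, at the point $(\mu_t,\xi_t)$, the inequality of A3 holds and $\lambda_{\max}(M)>1-1/m$.

**Proposition 2.** *Under A1–A2, for every integer $2\le m\le T$,*
$$\Pr(E_\tau)\le\frac{1452\,K^5}{\sigma^2m}+\frac{64\,K^5m^2}{\sigma\sqrt T}.$$

*Proof.* Fix $t$, condition on $\mathcal F_t$, and suppose that $E_t$ holds. We show that the step $v_{t+m}$ is then likely to be large.

Write $w_s=(\mu_s,\xi_s)$, and let $J=\partial_\mu\Phi(w_t)$ and $G=\partial_\xi\Phi(w_t)$. Let $u$ be a unit eigenvector of $J^\top=M$ with eigenvalue $\lambda>1-1/m$. Put $b=G^\top u$, so that $\|b\|\ge1/K$. The length of the path over the next $m$ steps is
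$$P_t=\sum_{j=0}^{m-1}\|w_{t+j+1}-w_{t+j}\| .$$
Every segment of this path lies within distance $P_t$ of $w_t$. As $v_{s+1}=\Phi(w_{s+1})-\Phi(w_s)$, A2 gives for $0\le j<m$
$$v_{t+j+1}=Jv_{t+j}+G(hg_{t+j}+\kappa_{t+j})+e_j,\qquad\sum_{j<m}\|e_j\|\le KP_t^2 .$$
Take inner products with $u$ and unroll the recursion. With $c_j=\lambda^{m-1-j}$,
$$\langle u,v_{t+m}\rangle=\underbrace{\lambda^m\langle u,v_t\rangle+h\sum_{j<m}c_j\langle b,g_{t+j}\rangle}_{X}+\underbrace{\sum_{j<m}c_j\big(\langle b,\kappa_{t+j}\rangle+\langle u,e_j\rangle\big)}_{X'} .$$

Given $\mathcal F_t$, the variable $X$ is Gaussian with standard deviation $h\|b\|\|c\|$. Whatever its mean, $|X|\ge h\|b\|\|c\|/2$ with probability at least $1/2$. The remainder satisfies
$$|X'|\le\|b\|\|c\|\,Z_t,\qquad Z_t=\sum_{j<m}\|\kappa_{t+j}\|+K^2P_t^2 .$$
Finally, $c_j\ge(1-1/m)^{m-1}\ge1/e$, so $\|c\|\ge\sqrt m/e$. If $X$ is as large as above and $Z_t\le h/4$, then $\|v_{t+m}\|\ge h\sqrt m/(4eK)\ge h\sqrt m/(11K)$. Removing the conditioning,
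$$\tfrac12\Pr(E_t)\le\Pr\Big(\|v_{t+m}\|\ge\frac{h\sqrt m}{11K}\Big)+\Pr\Big(Z_t>\frac h4\Big).$$

We now average over $t=\tau$ and use Markov's inequality with $h^2=\sigma^2/T$. By (3), the first probability is at most $726K^5/(\sigma^2m)$. By Cauchy-Schwarz, (3) and Lemma 1,
$$\mathbb EP_\tau^2\le m^2\,\frac{6K^3+N\sigma^2}T\le\frac{7K^3m^2}T,\qquad\mathbb EZ_\tau\le\frac{8K^5m^2}T .$$
The second probability is therefore at most $32K^5m^2/(\sigma\sqrt T)$. ∎

The algorithm never takes the $m$ random steps that follow time $\tau$ in this proof. They serve only to bound the probability of $E_\tau$, which depends on the path up to time $\tau$.

### 5.3 Entering the Linear Regime

The last step is a deterministic contraction argument, proved in Appendix A.

**Proposition 3.** *Assume A1–A2. Suppose that, at a point $(\hat\mu,\xi)\in\mathcal C\times\Xi$,*
$$\lambda_{\max}(M)\le1-\frac1m,\qquad\|\Phi(\hat\mu,\xi)-\hat\mu\|\le\frac1{4m^2K^3}.\tag{5}$$
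*Then plain EM on $\mathcal L_\xi$ started at $\hat\mu$ converges to a strict local minimum $\theta^*$ with $\lambda_{\max}(M(\theta^*))\le1-1/(2m)$. Its $j$-th iterate has KL divergence at most $e^{-j/m}$ to $\theta^*$.*

*Proof of Theorem 1.* By Lemma 1, the pair $(\mu_\tau,\xi)$ in the algorithm has the law of $(\mu_\tau,\xi_\tau)$ in the forward process. We exclude three events.

1. The event $\ell(\mu_\tau,\xi)>\ell(\mu_0,\xi)+16K^2\sigma/\delta$ has probability at most $\delta/4$, by Proposition 1.
2. The event $E_\tau$ has probability at most $1516K^5/(\sigma^2m)\le\delta/2$, by Proposition 2 with $T=m^6$.
3. The event $\|v_\tau\|>1/(4m^2K^3)$ has probability at most $96K^9/m^2\le\delta/4$, by (3).

Outside the first event, A3 holds at $(\mu_\tau,\xi)$. Outside all three, (5) holds there as well. The algorithm is plain EM from time $\tau<T$ on, so Proposition 3 applies. By (1), the objective does not increase after time $\tau$. ∎

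Condition (5) can be tested at $\mu_\tau$, so a successful run comes with a certificate.

### 5.4 Gaussian Mixtures and Gradient Descent

Consider a mixture of $k$ Gaussians in $\mathbb R^p$ with unknown weights, means and covariances. Its likelihood is unbounded, so we use a prior. We give each component one pseudo-observation with the mean and covariance of the dataset. In coordinates where the data are whitened, we add $\xi$ to the statistics of this prior. The resulting update is (6) in Appendix B, which contains the proofs for this section.

**Corollary 1.** *Let $x_1,\dots,x_n\in\mathbb R^p$ be any points with non-singular sample covariance, and let $\sigma\le1/(2(p+k+1))$. Start from any mixture and take one EM step with the unperturbed prior. With probability at least $1-\delta$, drifting EM then comes within KL divergence $\epsilon$ of a strict local maximum of the penalized likelihood after*
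$$\mathrm{poly}(n,k,p,1/\sigma,1/\delta)\cdot\log(2/\epsilon)$$
*iterations, for every $\epsilon\in(0,1]$. The polynomial does not depend on the data or on the start.*

The data need not come from a mixture, and $k$ may be too large or too small. The randomness changes only the $k$ pseudo-observations, and can be supplied by the user.

For the symmetric mixture $\frac12\mathcal N(\theta,I)+\frac12\mathcal N(-\theta,I)$, noise in the data is enough and no prior is needed.

**Corollary 2.** *Let $x_1,\dots,x_n\in\mathbb R^p$ have norm at most $R$, with $R\ge1$. Suppose that on these data the average log-likelihood of $\theta_0$ exceeds that of $\theta=0$ by at least $\Delta\in(0,1]$. There is a polynomial $Q=Q(n,p,R,1/\Delta)$ such that, if the data are perturbed with $\sigma\le\delta/Q$, then with probability at least $1-\delta$ drifting EM comes within $\epsilon$ of a strict local maximum of the likelihood after $\mathrm{poly}(Q,1/\sigma)\log(2/\epsilon)$ iterations.*

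The proof of Theorem 1 uses the convexity of $A$ and $B$, but not that they are log-partition functions. With a quadratic $A$, it is a statement about gradient descent.

**Corollary 3.** *Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient and Hessian, with $\langle\nabla f(\theta),\theta\rangle\ge\|\theta\|$ for $\|\theta\|\ge R$, where $L,R\ge1$. Let $\sigma\le1/(2\sqrt d)$ and $\|\theta_0\|\le2R$. With probability at least $1-\delta$, gradient descent with a drifting perturbation comes within $\epsilon$ of a strict local minimum of $f(\theta)-\langle\xi,\theta\rangle$ after $\mathrm{poly}(d,L,R,1/\sigma,1/\delta)\log(2/\epsilon)$ gradient evaluations.*

## 6 PLAIN EM CAN TAKE EXPONENTIAL TIME

One might expect a fixed random perturbation to be enough, as it is for $k$-means. It is not.

**Theorem 2.** *For every large enough $d$, there is a latent-variable exponential family of dimension $d$ with a random prior that satisfies A1–A3 with $K$ and $1/\sigma$ polynomial in $d$, and has the following property. With probability at least $1-2^{1-d}$ over $\xi$, plain EM started at any $\mu_0\in[-1,1]^d$ satisfies*
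$$\mathrm{KL}(\theta_{t+1}\|\theta_t)\ge2^{-O(d)}\qquad\text{and}\qquad\mathrm{KL}(\theta_t\|\theta_\infty)\ge1$$
*for all $t<2^{d-1}$ and every limit point $\theta_\infty$ of the iterates.*

The first inequality excludes a bound of $\mathrm{poly}(d,1/\sigma,\log(1/\epsilon))$ iterations even for reaching a step of size $\epsilon$. On the same problem, drifting EM takes polynomial time by Theorem 1.

The construction imitates a successive-approximation analog-to-digital converter. One coordinate moves on a flat track, pushed only by its perturbation. The other coordinates are latches. Whenever the first coordinate crosses a new threshold, a latch records the side on which this happened and adds an opposing force, half as large as the previous one. After $j$ latches have fired, the perturbation has been cancelled to $j$ bits and the remaining motion is slower by a factor $2^j$. The proof is in Appendix C.

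EM coincides with gradient descent in this model, so the bound applies to gradient descent too. Du et al. (2017) gave an exponential lower bound for gradient descent with a random initialization. In Theorem 2 the objective itself is random.

## 7 DISCUSSION

The global and local analyses of Kunstner et al. (2021) fit together once the problem is allowed to drift. The descent inequality limits the average size of the EM steps, and the response of EM to the drift turns this limit into a bound on the missing information. This gives a polynomial bound on the time to reach linear convergence, which Theorem 2 shows to be false without the drift.

The polynomials have high degree, so Theorem 1 is a complexity result and not a practical schedule. It does not compare the local optimum with the global one. For Gaussian mixtures with more than two components, we perturb the prior and not the data. Perturbed data do not satisfy A3 where two components coincide, and we leave that case open. The model of Theorem 2 is not a Gaussian mixture, so the theorem does not determine the smoothed complexity of plain EM on mixtures.

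---

# Supplementary Materials

Appendix A proves Proposition 3, Appendix B proves Corollaries 1–3, and Appendix C proves Theorem 2. Notation introduced in an appendix is local to it.

## A Supplementary material for Section 5.3: Entering the Linear Regime

*Proof of Proposition 3.* We drop $\xi$ from the notation. Let $H=\nabla^2A^*(\hat\mu)$ and $\|v\|_H^2=\langle v,Hv\rangle$. The Jacobian at $\hat\mu$ is $J=\nabla^2B\,H$, and $H^{1/2}JH^{-1/2}$ is symmetric positive semidefinite. The induced operator norm is therefore $\|J\|_H=\lambda_{\max}(M)\le1-1/m$. By A1 and A2, every $\mu\in\mathcal C$ satisfies
$$\|\partial_\mu\Phi(\mu)-J\|_H\le K\|\partial_\mu\Phi(\mu)-J\|\le K^{5/2}\|\mu-\hat\mu\|_H .$$
Let $\rho=1/(2mK^{5/2})$. On the closed convex set $\mathcal B=\{\mu\in\mathcal C:\|\mu-\hat\mu\|_H\le\rho\}$, the Jacobian has $H$-norm at most $1-1/(2m)$. By (5), $\|\Phi(\hat\mu)-\hat\mu\|_H\le\rho/(2m)$. Hence $\Phi$ maps $\mathcal B$ into itself and is a contraction there.

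Let $\mu^*$ be its fixed point. Then $\nabla\mathcal L(\theta^*)=\mu^*-\Phi(\mu^*)=0$. The spectral radius of the Jacobian at $\mu^*$ is at most its $H$-norm, so $\lambda_{\max}(M(\theta^*))\le1-1/(2m)$ and $\theta^*$ is a strict local minimum. For the $j$-th iterate $\mu_j$, A1 gives
$$\mathrm{KL}(\theta_j\|\theta^*)\le\frac{K^2}2\|\mu_j-\mu^*\|_H^2\le\frac{K^2\rho^2}2\Big(1-\frac1{2m}\Big)^{2j}\le e^{-j/m}.\qquad∎$$

## B Supplementary material for Section 5.4: Gaussian Mixtures and Gradient Descent

### B.1 Mixtures with a random prior (Corollary 1)

An affine change of the data coordinates commutes with EM and preserves KL divergences. We may thus assume that the data have mean zero and identity covariance. Let $\tilde x=(1,x)$, with coordinates indexed from $0$. Then $\sum_i\tilde x_i\tilde x_i^\top=nI$, and so $\|\tilde x_i\|^2\le n$.

**Parameters.** The sufficient statistics are the $k$ matrices $\mathbf 1\{z=j\}\,\tilde x\tilde x^\top$. For weights $\pi_j$, means $\nu_j$ and covariances $\Sigma_j$, their expectations are
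$$W_j=\pi_j\begin{pmatrix}1&\nu_j^\top\\\nu_j&\Sigma_j+\nu_j\nu_j^\top\end{pmatrix}.$$
These range over all positive definite matrices with $\sum_j(W_j)_{00}=1$. As minimal coordinates $\mu$ we take their upper-triangular entries, omitting $(W_k)_{00}$. In the same way, $\xi$ defines symmetric matrices $E_1,\dots,E_k$ with $\sum_j(E_j)_{00}=0$. Their operator norms are at most $(p+k+1)\sigma\le1/2$.

The prior has $n_0=k$ and statistics $I+E_j$. With responsibilities $r_{ij}$, the EM update is
$$W_j'=\frac1{n+k}\Big(\sum_{i=1}^nr_{ij}\,\tilde x_i\tilde x_i^\top+I+E_j\Big).\tag{6}$$
Whatever the responsibilities, the result lies in the compact convex set
$$\mathcal C=\Big\{(W_j)_j:\ \sum_j(W_j)_{00}=1,\quad\frac I{2(n+k)}\preceq W_j\preceq2I\Big\}.$$
So $\mathcal C$ is invariant, and the preliminary step gives a point $\mu_0\in\mathcal C$ that does not depend on $\xi$.

**Bounds.** Below, "bounded" means bounded on $\mathcal C\times\Xi$ by a polynomial in $n,k,p$. The block inverse formula gives $\log p(x,z=j\mid\theta)=\tilde x^\top\Theta(W_j)\tilde x$, where
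$$\Theta(W)=\Big(\frac{p+3}2\log W_{00}-\frac12\log\det W+\frac{1-p\log2\pi}2\Big)e_0e_0^\top-\frac12W_{00}W^{-1}.$$
The eigenvalues of $W_j$ and the entry $(W_j)_{00}$ lie in $[1/(2(n+k)),2]$. Hence $\Theta(W_j)$ and its first two derivatives are bounded.

The natural parameters and $A(\theta)=-\Theta(W_k)_{00}$ are linear in these matrices, with coefficients of size at most two. It follows that $\theta$, $A(\theta)$ and $\nabla^2A^*=\partial\theta/\partial\mu$ are bounded. The inverse of $\nabla^2A^*$ is the covariance of the sufficient statistics. It is bounded because each component is a Gaussian with second moments $W_j/\pi_j\preceq4(n+k)I$. This proves A1.

The responsibilities are the softmax of the numbers $\tilde x_i^\top\Theta(W_j)\tilde x_i$, and the log-likelihood of $x_i$ is their log-sum-exp. Hence $\ell$ and the first two derivatives of (6) are bounded. So are $\nabla_\xi\ell=-\theta/(n+k)$ and its derivative, which proves A2. Finally, $\partial_\xi\Phi=I/(n+k)$ gives A3. Theorem 1 applies with $K=\mathrm{poly}(n,k,p)$. ∎

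### B.2 Two components with perturbed data (Corollary 2)

Now let $x_i$ denote the perturbed points, and put $a_i=\langle x_i,\theta\rangle$. Here $A(\theta)=\|\theta\|^2/2$ and $\mu=\theta$. After subtracting the value at zero,
$$\ell=\frac{\|\theta\|^2}2-\frac1n\sum_i\log\cosh a_i,\qquad\Phi=\frac1n\sum_ix_i\tanh a_i .$$
Let $\mathcal C$ be the ball of radius $R'=2R+1$. It contains $\theta_0$, because $\ell(\theta_0,0)<0$ forces $\|\theta_0\|\le2R$. If $\sigma\sqrt p\le1$, then $\|x_i\|\le R'$, and A1 and A2 hold with $K=\mathrm{poly}(n,p,R)$.

We check A3 on the set where $\ell\le-\Delta/2$. There, some $a_i^2\ge\Delta$, since $\log\cosh a\le a^2/2$. As $\tanh^2a\ge a^2/(1+a^2)$,
$$\gamma:=\frac1n\sum_i\tanh^2a_i\ge\frac\Delta{2n}.$$
Let $G=\partial_\xi\Phi$, let $u$ be a unit vector, and let $u_\perp$ be its component orthogonal to $\theta$. We test $G$ on two displacements of the data.

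- Move each $x_i$ in the direction $\tanh(a_i)u_\perp$. This displacement has norm at most $\sqrt n\|u_\perp\|$ and leaves every $a_i$ fixed, so its image is $\gamma u_\perp$. Hence $\|G^\top u\|\ge\gamma\|u_\perp\|/\sqrt n$.
- Move each $x_i$ in the direction $x_i$. This displacement has norm at most $R'\sqrt n$, and its image is $y=\frac1n\sum_ix_i(\tanh a_i+a_i\operatorname{sech}^2a_i)$. We have $\|y\|\le2R'$ and $\langle y,\theta\rangle\ge\gamma$. If $\|u_\perp\|\le\gamma/(8R'^2)$, then $|\langle u,y\rangle|\ge\gamma/(2R')-\gamma/(4R')$, and so $\|G^\top u\|\ge\gamma/(4R'^2\sqrt n)$.

In all cases $\|G^\top u\|\ge\gamma^2/(8R'^2\sqrt n)$. So A3 holds on this set with $K=\mathrm{poly}(n,p,R,1/\Delta)\ge np$.

Take $Q=34K^2/\Delta$. For $\sigma\le\delta/Q$ we have $\sigma\sqrt p\le1$ and
$$\ell(\theta_0,\xi)+16K^2\sigma/\delta\le-\Delta+17K^2\sigma/\delta\le-\Delta/2 .$$
Thus A3 holds wherever Theorem 1 needs it. ∎

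### B.3 Gradient descent (Corollary 3)

Let $\eta=1/(16L^2R^2)$, $A(\theta)=\|\theta\|^2/2$ and $B_\xi(\theta)=A(\theta)-\eta(f(\theta)-\langle\xi,\theta\rangle)$. Then $B_\xi$ is convex, and $\Phi(\theta,\xi)=\theta-\eta g$ with $g=\nabla f(\theta)-\xi$.

Let $\mathcal C$ be the ball of radius $2R$. The function $f$ has a minimizer of norm at most $R$, so $\|g\|\le4LR$ on $\mathcal C$. If $\|\theta\|\le R$, the step has length at most $1$ and stays in $\mathcal C$. If $R\le\|\theta\|\le2R$, then $\langle g,\theta\rangle\ge\|\theta\|/2$ and
$$\|\theta-\eta g\|^2\le\|\theta\|^2-\eta R+\eta^2\|g\|^2\le\|\theta\|^2 .$$
So $\mathcal C$ is invariant. Since $\partial_\xi\Phi=\eta I$ and $\nabla_\xi\ell=-\eta\theta$, the remaining conditions hold with $K=\mathrm{poly}(d,L,R)$. The divergence in Theorem 1 equals $\|\theta_t-\theta^*\|^2/2$. ∎

## C Supplementary material for Section 6: Plain EM Can Take Exponential Time

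### C.1 The model

Let $q=d-1$, and write points of $\mathbb R^d$ as $(y,b_1,\dots,b_q)$. Fix four smooth functions that do not depend on $q$.

- $\alpha$ is non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\beta$ is non-negative and supported in $[-5,5]$, with $\beta'=2$ on $[-2,2]$.
- $\chi$ is odd and non-decreasing, equal to $0$ on $[0,3]$ and to $1$ on $[5,\infty)$.
- $U$ is even, with $U'\ge0$ on $[0,1]$ and $U'\le1$ on $[0,2]$. It has $U'=1$ on $[\frac12,1]\cup[8,\infty)$ and $U'=-1-\|\beta'\|_\infty$ on $[2,7]$.

Let $c=3+\|\alpha'\|_\infty\|\beta\|_\infty$ and $D=30c+10$. The thresholds are $y_j=Dj$, and the track ends at $Y=y_{q+1}$. Define $V$ and $\omega$ by $V(0)=\omega(0)=0$ and
$$V'(y)=\alpha(y-Y)-\alpha(-y-Y),\qquad\omega'(y)=1-\alpha(y-Y)-\alpha(-y-Y).$$
On $[-Y,Y]$ we have $V=0$ and $\omega(y)=y$. With $a=1/(20(Y+1)(1+\|\chi'\|_\infty))$, set
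$$F(y,b)=F_0+V(y)+\sum_{j=1}^q\Big[a2^{-j}\omega(y)\chi(b_j)+U(b_j)-\alpha(y-y_j)\beta(b_j)-\alpha(-y-y_j)\beta(-b_j)\Big],$$
where the constant $F_0$ makes $F$ non-negative. The function $F$ is even. Its gradient and Hessian have norm at most some $\Lambda=O(q)$, with $\Lambda\ge1$, and its third derivatives are polynomially bounded.

Let $s=q^{-4}$. The latent variable is $z\sim\mathcal N(\mu,s^2I)$. The observation is a single bit with $\Pr(x=1\mid z)=e^{-F(z)}$, and we observe $x=1$. The complete-data distribution is an exponential family with statistic $z$, mean parameter $\mu$, and $\mathrm{KL}(\theta'\|\theta)=\|\mu'-\mu\|^2/(2s^2)$.

We take $n_0=0$, $\bar S=0$ and $\sigma=s^2a$, and write $\xi=s^2\zeta$ with $\zeta$ uniform on $[-a,a]^d$. For a standard Gaussian $Z$, the EM update is
$$\mu'=\mu+s^2f(\mu),\qquad f=\zeta-\nabla\tilde F,\qquad\tilde F(\mu)=-\log\mathbb E\,e^{-F(\mu+sZ)}.$$
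We call $f=(f_0,\dots,f_q)$ the force, and count one iteration as $s^2$ units of time.

### C.2 The forces

The gradient $\nabla\tilde F(\mu)$ is the mean of $\nabla F(\mu+sZ)$ when the law of $Z$ is reweighted by $e^{-F(\mu+sZ)}$. In particular $|f_0|\le c$, and for large $q$ no coordinate moves by more than $1/4$ in one iteration.

The logarithm of the weight is $s\Lambda$-Lipschitz in $Z$. By Gaussian concentration and Jensen's inequality, the normalized weight has second moment at most $e^{2s^2\Lambda^2}\le2$. By Cauchy-Schwarz, the event $s\|Z\|>1/(20\Lambda)$ then has reweighted probability at most $e^{-q^2}$ for large $q$. Put $\varepsilon=a4^{-q}/4$. We obtain:

> (∗) $\nabla\tilde F(\mu)$ is within $\varepsilon$ of an average of $\nabla F$ over the ball of radius $1/(20\Lambda)$ around $\mu$.

This average is within $1/20$ of $\nabla F(\mu)$. By the choice of $a$, for $j\ge1$ the force $f_j$ is therefore within $1/4$ of
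$$-U'(b_j)+\alpha(y-y_j)\beta'(b_j)-\alpha(-y-y_j)\beta'(-b_j).$$
Hence $f_j\ge1/2$ in each of the following cases:

- **(a)** $y\ge-y_j$ and $b_j\in[-1,-\frac12]$;
- **(b)** $y\ge y_j+1$ and $b_j\in[-1,2]$;
- **(c)** $b_j\in[2,7]$.

The mirror statements hold with all signs reversed. Call latch $j$ *idle* if $|b_j|\le1$ and *set* if $|b_j|\ge6$. By (a), an idle latch stays idle while $|y|\le y_j$. By (c), a set latch stays set and keeps its sign.

The force points inward in any coordinate with $|b_j|\ge8$ or $|y|\ge Y+1$. So the box $\mathcal C=[-Y-2,Y+2]\times[-9,9]^q$ is invariant. The derivatives of $\tilde F$ up to order three are polynomials in reweighted moments of the derivatives of $F$, and so are polynomially bounded. As $\nabla^2A^*=I/s^2$, $\nabla_\xi\ell=-\mu/s^2$ and $\partial_\xi\Phi=I$, A1–A3 hold with $K=\mathrm{poly}(d)$.

### C.3 Proof of Theorem 2

Define the residuals $e_0=\zeta_0$ and $e_j=e_{j-1}-a2^{-j}\operatorname{sgn}(e_{j-1})$. By induction, $e_j$ is uniform on $[-a2^{-j},a2^{-j}]$. A union bound shows that $|e_j|\ge2\varepsilon$ for all $0\le j\le q$ with probability at least $1-2^{-q}$. We work on this event.

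We claim that for each $j=1,\dots,q+1$, the iterates reach a state in which

- every latch $i<j$ is set, with sign $\operatorname{sgn}(e_{i-1})$;
- every latch $i\ge j$ is idle;
- $|y|\le y_j-D/2$.

We also claim that all earlier iterates satisfy $|y|\le y_j-D/2$ and $\|f\|\ge\varepsilon$. For $j=1$, any start in $[-1,1]^d$ is such a state.

**Induction step.** Suppose that the claim holds for some $j\le q$. By symmetry, assume $e_{j-1}\ge2\varepsilon$. As long as $|b_j|\le2$ and $-y_j+1\le y\le y_{j+1}-1$, the later latches stay idle. On the ball in (∗) we then have
$$\zeta_0-\partial_yF=e_{j-1}+\alpha'(y-y_j)\beta(b_j)\ge e_{j-1}.$$
So $f_0\ge\varepsilon$ and $y$ increases. By (a), $b_j$ stays at least $-1$, and it cannot exceed $1$ before $y$ exceeds $y_j$. There is therefore a first iteration at which $y\ge y_j+1$ or $b_j\ge2$, and at that iteration $y\in[y_j,y_j+2]$.

From then on, $f_j\ge1/2$ until latch $j$ is set. Indeed, while $b_j<2$ the coordinate $y$ keeps increasing and (b) applies, and afterwards (c) applies. The latch is thus set, with positive sign, within $15$ units of time. During this period $|y-y_j|\le2+15c\le D/2$. So $y$ remains in the range used above, the later latches stay idle, and $|y|\le y_{j+1}-D/2$. Every iteration of this stage has $f_0\ge\varepsilon$ or $f_j\ge1/2$. This proves the claim for $j+1$.

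**The final plateau.** Once all latches are set, we have $|y|\le Y-D/2\le Y-20$. By (∗), $|f_0-e_q|\le\varepsilon$ whenever $|y|\le Y-1$. In this range $f_0$ has the sign of $e_q$, and
$$\varepsilon\le|f_0|\le2a2^{-q}\le2^{-q}.$$
In $2^q$ further iterations, $y$ moves by at most $s^2\le1$. Every iterate with $t<2^q$ therefore has $|y|\le Y-19$, and
$$\mathrm{KL}(\theta_{t+1}\|\theta_t)=\tfrac12s^2\|f\|^2\ge\tfrac12s^2\varepsilon^2=2^{-O(d)}.$$
Since $|f_0|\ge\varepsilon$, the coordinate $y$ eventually leaves $[-Y+1,Y-1]$ on the side of $e_q$. It never returns to $|y|<Y-2$, because on that side the force points outward for $Y-2\le|y|\le Y-1$. Every limit point $\theta_\infty$ thus has $|y|\ge Y-2$, and $\mathrm{KL}(\theta_t\|\theta_\infty)\ge17^2/(2s^2)\ge1$ for all $t<2^q$. ∎
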